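# The Price of Stability in Online Multiclass Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Cover's lemma turns any stable mistake bound with the right mean into a prediction algorithm. With two classes, this recipe is minimax optimal against every set of static experts. We show that with $k$ classes the best stable bound loses a factor of $O(\sqrt k)$ in regret, for every set of experts and every horizon, and that this order is attained.

As a consequence, reordering the nodes of a classification problem changes its minimax regret by a factor of $O(\sqrt k)$. We construct signed graphs on which reversing the order changes it by a factor of $\Omega(\sqrt k)$.

## 1 Introduction

Suppose that the $n$ nodes of a known network are to be sorted into $k\ge2$ classes, one at a time, with the true class announced after each guess. A set $F\subseteq[k]^n$ describes the labelings we consider plausible, such as those that cut few edges. We would like to predict almost as well as the best member of $F$.

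Rakhlin and Sridharan [18, 19], building on Cover [9], approach this problem by first writing down the desired mistake bound and then extracting an algorithm from it. We count mistakes without dividing by $n$. A function $\Phi:[k]^n\to\mathbb R$ is *stable* if, along every coordinate,

$$\max_{r\in[k]}\Phi(\ldots,r,\ldots)-\frac1k\sum_{i=1}^k\Phi(\ldots,i,\ldots)\le\frac1k. \tag{1}$$

Throughout, $u$ is uniform on $[k]^n$ and logarithms are natural.

**Lemma 1** ([9] for $k=2$; [19, Lemma 1]). *A stable $\Phi$ is the expected number of mistakes of some algorithm, on every sequence, if and only if $\mathbb E\Phi(u)=n(1-1/k)$.*

Call such a function a *stable bound*. Stable bounds are exactly the functions that can be realized in every order of the nodes. Indeed, Lemma 1 does not depend on the order. Conversely, if the last node is predicted from a distribution $q$, then the left side of (1) at that node equals $1/k-\min_iq(i)$.

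Let $d$ be the Hamming distance and let $\langle f,y\rangle=n-d(f,y)$ count agreements. The regret on $y$ is the expected number of mistakes minus $d(y,F)$. Write $V_\sigma(F)$ for the minimax regret when the nodes arrive in a known order $\sigma$. The best regret available through Lemma 1 is

$$S(F)\triangleq\inf_{\Phi\text{ a stable bound}}\ \max_y\,\{\Phi(y)-d(y,F)\}.$$

How much larger than $V_\sigma(F)$ can $S(F)$ be? In other words, what does stability cost, even with unlimited computation?

For $k=2$ it costs nothing. The function $d(\cdot,F)$ is stable, and both quantities equal

$$U(F)\triangleq\mathbb E\max_{f\in F}\langle f,u\rangle-\frac nk ,$$

which is half of the Rademacher average of $F$ (see [6, 9]). The choice $\Phi=d(\cdot,F)+U(F)$ is proposed for general $k$ in [19, (8)–(10)], but it need not be stable once $k\ge3$. For $F=\{1,2\}^n$ we have $U(F)=n/k$, whereas fair coin flips on $\{1,2\}$ force regret $n/2$. It is therefore not evident that $S/V_\sigma$ is bounded in $n$, even for three classes.

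To bound this ratio we need a better lower bound than $U$. Let the labels $y_t\sim r_t$ be independent, and set

$$P(F)\triangleq\max_{r_1,\ldots,r_n}\Big\{\mathbb E\max_{f\in F}\langle f,y\rangle-\sum_{t=1}^n\max_ir_t(i)\Big\}.$$

No algorithm guesses $y_t$ with probability above $\max_ir_t(i)$. Hence, for every order,

$$0\le U(F)\le P(F)\le V_\sigma(F)\le S(F). \tag{2}$$

Recent work describes multiclass regret through combinatorial dimensions, up to a logarithm when the instances are known in advance [12] and up to a constant when they are not [3]. Those rates maximize over the sequence of instances. They do not determine the regret on a given set of nodes, nor do they compare two orders of that set. We know of no earlier study of $S/V_\sigma$ for $k\ge3$.

Section 2 constructs a stable replacement for the Hamming distance, and Section 3 bounds its regret through a packing inequality that does not involve $n$. Section 4 gives the matching lower bound, and Section 5 treats graphs. The outcome can be summarized as follows.

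**Theorem 2** (Informal, see Theorems 9 and 11). *For a universal constant $C$, every $F\subseteq[k]^n$ satisfies $S(F)\le C\sqrt k\,P(F)$. The worst case of each of the ratios*

$$S/V_\sigma,\qquad V_\sigma/V_{\sigma'},\qquad V_\sigma/P$$

*is $\Theta(\sqrt k)$.*

## 2 A Stable Surrogate

We make the Hamming distance stable by charging a random price for each disagreement. Let $\xi_{t,i}$, for $t\in[n]$ and $i\in[k]$, be independent exponential variables with mean one. A partial labeling is a vector $z\in([k]\cup\{*\})^n$, where $*$ marks an unseen node. For nonempty $G\subseteq[k]^n$, define

$$D_G(z)\triangleq\mathbb E\min_{f\in G}\sum_{t=1}^n\xi_{t,f_t}\mathbf 1\{f_t\ne z_t\},\qquad W(G)\triangleq\mathbb E\max_{f\in G}\sum_{t=1}^n(1-\xi_{t,f_t}). \tag{3}$$

Thus $W(G)=n-D_G(*,\ldots,*)$. The costs of two distinct labelings are distinct linear forms in $\xi$, so the minimizer $\widehat f(z)$ in (3) is almost surely unique.

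**Lemma 3.** *The function $\Phi_G(y)=D_G(y)+W(G)$ is a stable bound, and*

$$\Phi_G(y)\le d(y,G)+W(G).$$

*In every order, it is the expected number of mistakes of the rule that predicts $\widehat f(z)_t$ at node $t$, where $z$ records the labels seen so far.*

The rule is a version of Follow the Perturbed Leader [14] with multiplicative noise. The proof uses an identity for exponential weights that is familiar from random assignment problems [5]. A related exact accounting for randomized play appears in [2].

*Proof of Lemma 3.* Suppose $z_t=*$, and let $z^i$ be $z$ with label $i$ at node $t$. Condition on all weights except $x=\xi_{t,i}$. The minimum for $z$ has the form $\min\{a+x,b\}$, where one of $a,b$ may be infinite. The minimum for $z^i$ is $\min\{a,b\}$. Their difference has mean

$$\mathbb E\min\{x,[b-a]_+\}=1-e^{-[b-a]_+}=\mathbb P(a+x<b).$$

Therefore

$$D_G(z)-D_G(z^i)=\mathbb P\big(\widehat f(z)_t=i\big). \tag{4}$$

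These $k$ numbers are nonnegative and sum to one, which gives (1). It also follows that replacing a star by a uniform label lowers $D_G$ by $1/k$ on average, so $\mathbb E\Phi_G(u)=n-n/k$.

By (4), the probabilities of a correct prediction telescope to $D_G(*,\ldots,*)-D_G(y)=n-\Phi_G(y)$. Finally, moving the expectation inside the minimum gives $D_G(y)\le d(y,G)$. □

It remains to control $W$. The next inequality measures how much one uniform label raises a soft maximum. We will use it twice.

**Lemma 4.** *Let $p$ be a distribution on $[k]$ with largest entry $p_{i^*}$, let $j$ be uniform on $[k]$, and let $\Lambda\ge4$. Then*

$$\mathbb E\log\sum_ip_i\Lambda^{\mathbf 1\{i=j\}-1/k}\ \ge\ \frac1{5k}\sum_{i\ne i^*}\min\{1,\Lambda p_i\}.$$

*Proof of Lemma 4.* The left side equals $\frac1k\sum_i\gamma(p_i)$, where $\gamma(x)=\log(1+(\Lambda-1)x)-x\log\Lambda$. This function is concave and vanishes at $0$ and $1$, so $\gamma(p_{i^*})\ge0$. Moreover,

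$$\gamma(1/\Lambda)\ge\log\tfrac74-\tfrac14\log4>\tfrac15,\qquad\gamma(1/2)=\log\tfrac{1+\Lambda}{2\sqrt\Lambda}\ge\log\tfrac54>\tfrac15 .$$

By concavity, $\gamma(x)\ge\frac15\min\{1,\Lambda x\}$ on $[0,1/2]$. This interval contains every $p_i$ with $i\ne i^*$. □

**Lemma 5.** *For any nonempty $G\subseteq[k]^n$,*

$$W(G)\le3\sqrt k\,\big(U(G)+\log|G|\big). \tag{5}$$

*If every member of a nonempty set $G'$ is within distance $\Delta$ of $G$, then*

$$W(G')\le W(G)+3\sqrt{\Delta\log|G'|}+2\log|G'|. \tag{6}$$

*Proof of Lemma 5.* Put $Z_f=\sum_t(1-\xi_{t,f_t})$. The difference of two independent unit exponentials has moment generating function $1/(1-\beta^2)$. Take $\beta=1/(2\sqrt k)$. For any distribution $p$, Jensen's inequality gives

$$\mathbb E\log\sum_ip_ie^{\beta(1-\xi_{t,i})}=\mathbb E\log\sum_ip_ie^{\beta(\xi_{t,i^*}-\xi_{t,i})}\le\frac{(1-p_{i^*})\beta^2}{1-\beta^2}\le\frac{2(1-p_{i^*})}{5k}.$$

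Since $\min\{1,4x\}\ge2x$ on $[0,1/2]$, this is at most the left side of Lemma 4 with $\Lambda=4$.

Now replace the exponential weights by uniform labels one node at a time, as in Lindeberg's method (see [8]). At each step, condition on the other nodes, and let $p$ be the law of $f_t$ under the weights that they induce on $G$. We obtain

$$\beta W(G)\le\mathbb E\log\sum_{f\in G}e^{\beta Z_f}\le\mathbb E\log\sum_{f\in G}4^{\langle f,u\rangle-n/k}\le U(G)\log4+\log|G|,$$

which implies (5).

For (6), pair each $f\in G'$ with a nearest $g\in G$. For $0<\beta\le1/2$ we have $\log\mathbb Ee^{\beta(Z_f-Z_g)}\le2\beta^2\Delta$. Hence

$$W(G')-W(G)\le\beta^{-1}\log|G'|+2\beta\Delta .$$

Choose $\beta^{-1}=2+\sqrt{2\Delta/\log|G'|}$, or let $\beta\to0$ if $|G'|=1$. □

## 3 Regret of Stable Bounds

Inequality (5) has the desired order when $\log|G|=O(P(F))$. We will apply it to a coarse cover of $F$ and then refine the cover using (6). This requires bounding covering numbers in terms of regret.

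We first record three properties of $P$. Here $F|_I$ is the restriction of $F$ to a set $I$ of nodes.

1. If every member of $H$ is within distance $\delta$ of $F$, then $P(H)\le P(F)+\delta$.
2. $P(F|_I)\le P(F)$ and $U(F|_I)\le U(F)$. To see this, use uniform labels outside $I$ and choose the comparator by looking only at $I$.
3. Call a product $\prod_{t\in I}B_t\subseteq F|_I$ with all $|B_t|=2$ a *cube* of $F$, of dimension $|I|$. Uniform labels on the sets $B_t$ show that $|I|\le2P(F)$. In particular, $P(F)\ge1/2$ whenever $|F|\ge2$.

### 3.1 Packing Numbers via Menus

**Lemma 6.** *Let $|F|\ge2$, $P=P(F)$ and $4\le\Lambda\le2k$. If the members of $G\subseteq F$ are at pairwise distance greater than*

$$\Delta(\Lambda)\triangleq3\cdot10^4\,kP\,\frac{\log^2\Lambda}{\Lambda},$$

*then $\log|G|\le13P\log\Lambda$.*

The classical packing bound through the Natarajan dimension [13, 17], combined with Property 3, gives $\log|G|=O(P\log(kn/\Delta))$ at separation $\Delta$. Lemma 6 removes the dependence on $n$, and at separation of order $kP$ it has no logarithm at all.

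The proof has two steps. First, we show that a large part of $G$ is nearly confined to short lists of labels, called *menus* as in [4]. We find the menus by revealing a random fraction of the nodes, in the spirit of the pinning argument of [16]. Second, we count labelings within the menus.

**Lemma 7.** *Let $G\subseteq[k]^n$ be nonempty with $U(G)\le R$, where $R>0$. Let $4\le\Lambda\le2k$ and $b=30kR\log\Lambda$. There are nonempty sets $M_t\subseteq[k]$ and a subset $G'\subseteq G$ such that*

$$|G'|\ge\tfrac12\Lambda^{-2R}|G|,\qquad\sum_t(|M_t|-1)\le b,\qquad\max_{f\in G'}\#\{t:f_t\notin M_t\}\le\frac{2b}\Lambda .$$

*Proof of Lemma 7.* Let $z$ have independent coordinates, each a uniform label with probability $\theta$ and a star otherwise. Define

$$X_f=\sum_{t:z_t\ne*}\Big(\mathbf 1\{f_t=z_t\}-\frac1k\Big),\qquad\nu_z(f)=\frac{\Lambda^{X_f}}{\sum_{g\in G}\Lambda^{X_g}},\qquad\Psi(\theta)=\mathbb E\log\frac1{|G|}\sum_{f\in G}\Lambda^{X_f}.$$

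The function $\Psi$ is a polynomial with $\Psi(0)=0$ and $\Psi(1)\le R\log\Lambda$. Fix $\theta\in(0,1)$ with $\Psi'(\theta)\le R\log\Lambda$.

Let $p_t$ be the law of $f_t$ under $\nu_z$, and let $p_t^-$ be the same law after $z_t$ is replaced by a star. Let $M_t$ consist of a most likely label of $p_t^-$, together with all labels of $p_t^-$-probability at least $1/\Lambda$. Differentiating one coordinate at a time and applying Lemma 4,

$$\Psi'(\theta)=\sum_t\mathbb E\,\frac1k\sum_{j=1}^k\log\sum_ip_t^-(i)\Lambda^{\mathbf 1\{i=j\}-1/k}\ \ge\ \frac1{5k}\sum_t\mathbb E\big[|M_t|-1+\Lambda p_t^-(M_t^c)\big].$$

Next, $p_t(i)\le p_t^-(i)\Lambda^{\mathbf 1\{z_t=i\}}$, and $z_t$ is independent of $p_t^-$. Thus

$$\mathbb E[p_t(i)\mid p_t^-]\le(1+\Lambda/k)\,p_t^-(i)\le3p_t^-(i).$$

It follows that the nonnegative variable

$$Q=\sum_t\big[|M_t|-1+\Lambda p_t(M_t^c)\big]$$

has mean at most $15kR\log\Lambda=b/2$.

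The variable $Y=\max_fX_f-|G|^{-1}\sum_gX_g$ is also nonnegative, and $\mathbb EY\le R$ by Property 2. Since $\mathbb E[2Q/b+Y/R]\le2$, some $z$ has both $Q\le b$ and $Y\le2R$. Fix this $z$ and its menus.

Under $\nu_z$, the mean number of labels outside the menus is at most $b/\Lambda$. The set $G'$ of labelings with at most $2b/\Lambda$ such labels therefore has mass at least $1/2$. By the arithmetic–geometric mean inequality, each labeling has mass at most $\Lambda^Y/|G|$. This gives the bound on $|G'|$. □

The counting step is the argument of Natarajan [17] and of Haussler and Long [13], restated in terms of $P$.

**Lemma 8.** *If $H\subseteq\prod_{t\in I}M_t$ is nonempty and $\Lambda\ge1$, then*

$$\log|H|\le4P(H)\log\Lambda+\frac1\Lambda\sum_{t\in I}(|M_t|-1).$$

*Proof of Lemma 8.* We claim that $H$ has at least $|H|$ cubes, counting the one of dimension zero. This is clear for $I=\emptyset$. Otherwise delete one node, let $H_0$ be the restriction of $H$, and let $H_{ij}\subseteq H_0$ contain the labelings that extend by both $i$ and $j$. Since $s\le1+\binom s2$ for every positive integer $s$,

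$$|H|\le|H_0|+\sum_{i<j}|H_{ij}|.$$

The cubes of $H_0$, and the cubes of each $H_{ij}$ extended by $\{i,j\}$, are distinct cubes of $H$. The claim follows by induction.

Every cube has dimension at most $2P(H)$. Weighting a cube of dimension $s$ by $\Lambda^{-2s}$ gives

$$|H|\le\Lambda^{4P(H)}\prod_{t\in I}\Big(1+\binom{|M_t|}2\Lambda^{-2}\Big).$$

Now use $\binom{|M_t|}2\le(|M_t|-1)^2$ and the inequality $1+x^2\le e^x$ for $x\ge0$. □

*Proof of Lemma 6.* Apply Lemma 7 with $R=P$. Put $N=|G'|$ and $\delta=b/\Lambda$, so that $\Delta=\Delta(\Lambda)=1000\,\delta\log\Lambda$. We show that

$$\log N\le8P\log\Lambda+2\log2. \tag{7}$$

We may assume $N\ge2$. Change at most $2\delta$ labels of each $f\in G'$ to obtain $\tilde f\in\prod_tM_t$. The modified labelings are at pairwise distance at least $\Delta-4\delta\ge\Delta/2$.

Following Dudley's sampling argument [10], place each node in $I$ independently with probability $\rho=\min\{1,6\log N/\Delta\}$. Each of the following events fails with probability at most $1/4$:

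- The restrictions $\tilde f|_I$ are distinct. This is certain if $\rho=1$, and otherwise fails with probability at most $\binom N2e^{-\rho\Delta/2}\le1/(2N)$.
- $\sum_{t\in I}(|M_t|-1)\le4\rho b$, by Markov's inequality.
- The average of $d(f|_I,\tilde f|_I)$ over $G'$ is at most $8\rho\delta$, again by Markov's inequality.

Fix $I$ for which all three hold. At least $N/2$ members of $G'$ satisfy $d(f|_I,\tilde f|_I)\le16\rho\delta$. Let $H$ consist of the corresponding $\tilde f|_I$. Properties 1 and 2 give $P(H)\le P+16\rho\delta$. By Lemma 8,

$$\log\frac N2\le4P\log\Lambda+68\rho\delta\log\Lambda\le4P\log\Lambda+\frac12\log N,$$

which proves (7). Consequently $\log|G|\le10P\log\Lambda+3\log2$. The lemma follows because $P\log\Lambda\ge\log2$. □

### 3.2 The Algorithm

The method is the rule of Lemma 3, run on a cover of $F$. It solves one linear minimization per round and needs no advance knowledge of the order.

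**Algorithm 1** Prediction with Random Prices

```
input  Set G of labelings
 1: Set z = (*, ..., *)
 2: for each arriving node t do
 3:     Draw fresh independent unit exponentials ξ[s,i]
 4:     Find f in G minimizing the sum of ξ[s,f_s] over s with f_s ≠ z_s
 5:     Predict f_t, observe y_t, and set z_t = y_t
 6: end for
```

**Theorem 9.** *There is a universal constant $C$ such that, for all $k\ge2$, all nonempty $F\subseteq[k]^n$ and all orders $\sigma$,*

$$P(F)\le V_\sigma(F)\le S(F)\le C\sqrt k\,P(F).$$

*Algorithm 1 attains the last bound for a suitable $G\subseteq F$. With $G=F$, its regret is at most $C(\sqrt k+\log n)P(F)$.*

*Proof of Theorem 9.* If $|F|=1$, then $W(F)=0$ and all the quantities vanish. Assume $|F|\ge2$, write $P=P(F)$, and let $\lesssim$ hide universal constants.

Set $J=\lfloor\log_2(2k)\rfloor$. For $2\le j\le J$, let $G_j$ be a maximal subset of $F$ with pairwise distances greater than $\Delta_j=\Delta(2^j)$. Every member of $F$ is within $\Delta_j$ of $G_j$. By Lemma 6,

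$$\Delta_j\lesssim kPj^22^{-j},\qquad\log|G_j|\lesssim Pj .$$

Inequality (5) gives $W(G_2)\lesssim\sqrt kP$. Applying (6) to consecutive covers,

$$W(G_J)\lesssim\sqrt kP+\sum_{j=3}^J\Big(\sqrt kP\,j^{3/2}2^{-j/2}+Pj\Big)\lesssim(\sqrt k+J^2)P\lesssim\sqrt kP.$$

Also $\Delta_J\lesssim J^2P\lesssim\sqrt kP$. By Lemma 3, the stable bound $\Phi_{G_J}$ is at most $d(\cdot,F)+\Delta_J+W(G_J)$. Together with (2), this proves the first two claims.

Finally, Lemma 8 with $M_t=[k]$ and $\Lambda=nk$ gives $\log|F|\le4P\log(nk)+1$. One more application of (6) yields

$$W(F)\lesssim W(G_J)+\Delta_J+\log|F|\lesssim(\sqrt k+\log n)P.\qquad\square$$

## 4 The Order of the Nodes

A stable bound must serve every order, so any gap between two orders is a lower bound on the price of stability. To compare orders we use minimax duality, as in [1]. The water-filling rule of [19, (15)] gives the dual a simple form.

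Index the nodes by arrival time. An *adversary* chooses a nonempty set $A_t\subseteq[k]$ as a function of $y_1,\ldots,y_{t-1}$, and draws $y_t$ uniformly from $A_t$. For each label $i$, define the martingale differences

$$\eta_t(i)=\mathbf 1\{y_t=i\}-\frac{\mathbf 1\{i\in A_t\}}{|A_t|}.$$

**Lemma 10.** *With the maxima taken over adversaries,*

$$V_\sigma(F)=\max\ \mathbb E\max_{f\in F}\sum_t\Big(\mathbf 1\{y_t=f_t\}-\frac1{|A_t|}\Big)\le\max\ \mathbb E\max_{f\in F}\sum_t\eta_t(f_t). \tag{8}$$

*Moreover, $V_\sigma(F)\le\frac k2U(F)$, with equality for $F=\{1,2\}^n$.*

Thus the formula based on uniform labels is off by exactly $k/2$ in the worst case. The passage from $U$ to $P$ in Theorem 9 is necessary.

*Proof of Lemma 10.* For $\psi\in\mathbb R^k$, with $q$ ranging over distributions,

$$\min_q\max_i\,(\psi_i-q_i)=\max_{A\ne\emptyset}\frac{\sum_{i\in A}\psi_i-1}{|A|}.$$

Averaging over $A$ proves "$\ge$". For equality, take $q_i=[\psi_i-\tau]_+$ with $\tau$ chosen to normalize $q$, and let $A$ be the support of $q$. Both sides then take the value $\tau$. Backward induction from the terminal payoff $\max_f\langle f,y\rangle$ gives the equality in (8), and the inequality holds term by term.

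The vector $\eta_t$ sums to zero and has entries at least $-1/2$. Given $y$, draw the $u_t$ independently with $\mathbb P(u_t=i\mid y)=(1+2\eta_t(i))/k$. Since $\eta_t$ has mean zero given the past, $u$ is uniform on $[k]^n$. Jensen's inequality gives $U(F)\ge\frac2k\mathbb E\max_f\sum_t\eta_t(f_t)$. The case of equality was computed in Section 1. □

The order already matters for $k=3$. For $F=\{(1,1),(1,2),(2,3)\}$, the recursion gives regret $3/4$ in the listed order and $2/3$ in the reverse order. For large $k$, the gap can be as wide as Theorem 9 permits.

**Theorem 11.** *For every $k\ge2$ there are $n$, a set $F\subseteq[k]^n$ and an order $\sigma$ such that*

$$S(F)\ge V_\sigma(F)\ge\frac{\sqrt k}{20}\,V_{\sigma'}(F)>0$$

*when $\sigma'$ is the reverse of $\sigma$, and also for at least $99\%$ of all orders $\sigma'$.*

The experts will be the paths of a binary tree, labeled as in a random tree code [20]. Moving down the tree, the adversary can stage a new contest between two labels at every level. In the other orders it must keep many experts in contention, and hence use many labels. This reduces the variance per round to order $1/k$.

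*Proof of Theorem 11.* Let $h=k^3$, and let $m$ be a large multiple of $k^{2^h}$. There are $h$ *levels* of $m$ nodes each, so $n=mh$. A node of level $j$ has a *type* $a:\{0,1\}^j\to[k]$, and all types occur equally often within the level. For $x\in\{0,1\}^h$, the labeling $f^x$ gives such a node the label $a(x_1,\ldots,x_j)$. Let $F=\{f^x:x\in\{0,1\}^h\}$. The order $\sigma$ visits levels $1,\ldots,h$ in turn, cycling through the types within each level.

Against this order we use a block adversary, as in [15]. At the start of level $j$ it has selected a prefix $v\in\{0,1\}^{j-1}$. At a node of type $a$ it takes $A_t=\{a(v,0),a(v,1)\}$. This set has two elements at $m'=(1-1/k)m\ge m/2$ nodes. At the end of the level, the adversary extends $v$ by the bit that agreed with more labels.

For the expert selected in this way, each level contributes $|\mathrm{Bin}(m',1/2)-m'/2|$ to (8). By Khintchine's inequality, the mean of this variable is at least $\sqrt{m'/8}\ge\sqrt m/4$. Hence

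$$V_\sigma(F)\ge h\sqrt m/4. \tag{9}$$

In the Appendix we prove that, for large $m$, the reverse order and a $1-o(1)$ fraction of all orders satisfy

$$V_{\sigma'}(F)\le5h\sqrt{m/k}. \tag{10}$$

The theorem follows from (9), (10) and $V_{\sigma'}(F)\ge P(F)\ge1/2$. □

Since $P\le V_{\sigma'}$, this one example gives all three lower bounds in Theorem 2.

## 5 Node Classification in Networks

Consider a graph with edge weights $w_{st}$, and let $e_1,\ldots,e_k$ be the standard basis. The benchmark of [19, (24)], for the signed Laplacian, is

$$F_\kappa=\Big\{f\in[k]^n:\sum_{\{s,t\}}|w_{st}|\,\big\|e_{f_s}-\mathrm{sign}(w_{st})\,e_{f_t}\big\|_2^2\le\kappa\Big\},\qquad\kappa\ge0 .$$

The effect of the order on this benchmark depends on whether negative edges are allowed.

**Theorem 12.**

*(a) If all weights are nonnegative, then $R\le V_\sigma(F_\kappa)\le4R$ for every $k$ and $\sigma$. Here $R$ is the minimax regret for the same graph and the same $\kappa$ with two classes.*

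*(b) For every $k\ge3$, there are a graph with weights $\pm1$ and a value of $\kappa$ for which $F_\kappa$ satisfies Theorem 11, with $24$ in place of $20$.*

*Proof of Theorem 12.* (a) Let $B\subseteq\{\pm1\}^n$ be the two-class benchmark. Then $R=\frac12\mathbb E\max_{g\in B}\sum_t\epsilon_tg_t$ for independent unbiased signs $\epsilon_t$. Independent labels uniform on $\{1,2\}$ give the lower bound.

For the upper bound, fix an adversary and draw an independent uniform map $s:[k]\to\{\pm1\}$. Put $\zeta_t=\sum_i\eta_t(i)s(i)\in[-2,2]$, so that $\eta_t(f_t)=\mathbb E_s[\zeta_ts(f_t)]$. Merging classes cannot increase a cut, so $s\circ f\in B$ for all $f\in F_\kappa$.

Given $s$ and $y$, draw independent signs $\epsilon_t$ with means $\zeta_t/2$. As in Lemma 10, they are unconditionally independent and unbiased. By Jensen's inequality,

$$\mathbb E\max_{f\in F_\kappa}\sum_t\eta_t(f_t)\le\mathbb E\max_{g\in B}\sum_t\zeta_tg_t\le2\,\mathbb E\max_{g\in B}\sum_t\epsilon_tg_t=4R.$$

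(b) Start from the construction in Theorem 11, and add one auxiliary node for each map $c:\{0,1\}^h\to[k]$. Join $c$ and $c'$ by a negative edge when $c(x)\ne c'(x)$ for all $x$. Join each original node of level $j$ and type $a$, by a positive edge, to the auxiliary node $x\mapsto a(x_1,\ldots,x_j)$.

Let $\kappa$ be twice the number of negative edges. Then $F_\kappa$ consists of the labelings that agree across every positive edge and differ across every negative edge.

The auxiliary graph is a tensor power of the complete graph $K_k$. Greenwell and Lovász [11] proved that, for $k\ge3$, every proper $k$-coloring of such a power has the form $c\mapsto\pi(c(x))$, for a coordinate $x$ and a permutation $\pi$ of $[k]$. Hence the restriction of $F_\kappa$ to the original nodes is $\bigcup_\pi\pi\circ F$.

Append the auxiliary nodes to $\sigma$ and give them uniform labels. Then (9) still holds. For the orders in (10), combine the $k!$ optimal algorithms for the sets $\pi\circ F$ by exponential weights. This adds at most $\sqrt{(mh/2)\log k!}\le h\sqrt{m/(2k)}$ to the regret [7, Theorem 2.2]. The auxiliary nodes add at most $k^{2^h}$, wherever they arrive. For large $m$ the total is at most $6h\sqrt{m/k}$. Finally, a uniform order of all the nodes induces a uniform order of the original ones. □

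## 6 Summary and Future Directions

For two classes, stable bounds are optimal, the order of the nodes is irrelevant, and independent labels are the hardest to predict. With $k$ classes, each of these statements holds up to a factor of order $\sqrt k$, and no smaller order suffices. The upper bound comes from a randomly priced Hamming distance, and the lower bound already occurs for signed Laplacians.

We have not optimized the constants. The lower bound uses a very large number of nodes, and we do not know how to compute the cover in Theorem 9 efficiently. It also remains to determine the price of stability on graphs with nonnegative weights, and its price relative to an adversary who chooses the order adaptively.

## A Regret in Reverse and Random Orders

*Proof of (10).* Asymptotic notation refers to $m\to\infty$ with $k$ fixed, and is uniform over adversaries.

**The orders.** In the reverse order, any time interval contains the types of a given level equally often, up to an error of one. In a uniformly random order, the count of a given type in a given interval deviates from its mean by more than $m^{2/3}$ with probability at most $2\exp(-2m^{4/3}/n)$. This is Hoeffding's inequality for sampling without replacement.

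By a union bound, a $1-o(1)$ fraction of the orders have both of the following properties, for all time intervals $T$:

(i) Within each level, the counts of the different types in $T$ differ by $O(m^{2/3})$.

(ii) Each level has $|T|/h+O(m^{2/3})$ nodes in $T$.

Fix either such an order or the reverse order, which satisfies (i). Fix an adversary in (8).

**Discarding experts.** Say that $x$ *misses* round $t$ if $f_t^x\notin A_t$. Let $\mathcal E_t$ be the set of *live* experts, those with fewer than $m^{2/3}$ misses before time $t$. These sets decrease and are determined by the past. Call the members of $\mathcal E_{n+1}$ *survivors*.

Put $X_x=\sum_t\eta_t(f_t^x)$. The payoff of $x$ in (8) is at most $X_x$, and it is at most $X_x-m^{2/3}/k$ if $x$ does not survive. Since $\mathbb EX_x^2\le n$,

$$\mathbb E\big[X_x-m^{2/3}/k\big]_+\le kn/m^{2/3}=o(\sqrt m).$$

There are only $2^h$ experts, so the value of the adversary is at most

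$$\mathbb E\max_{x\in\mathcal E_{n+1}}[X_x]_++o(\sqrt m), \tag{11}$$

where an empty maximum is zero.

**Three kinds of rounds.** Let $N_j(t)$ be the number of distinct prefixes of length $j$ in $\mathcal E_t$. It is nondecreasing in $j$ and nonincreasing in $t$. Divide the levels into $k$ consecutive *groups* of $\ell=k^2$ levels, so that each group has $n/k$ nodes.

For $0\le g\le k$, let $\tau_g$ be the first time $t$ with $N_{g\ell}(t)\le k$, or $n+1$ if there is none. Then $1=\tau_0\le\tau_1\le\cdots\le\tau_k$. A round $t$ whose node is in group $g$ is *early* if $t<\tau_{g-1}$, *middle* if $\tau_{g-1}\le t<\tau_g$, and *late* otherwise. The kind of a round is determined by the past.

**Late rounds.** Condition on the history before $\tau_g$, and suppose $\tau_g\le n$. Every survivor has one of at most $k$ known prefixes of length $g\ell$, and this prefix determines its labels on group $g$. The late rounds of that group therefore produce at most $k$ martingales. Each has at most $n/k$ increments, and each increment has conditional range at most one.

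By Hoeffding's maximal inequality, the expected maximum of these martingales and zero is at most $\sqrt{(n/2k)\log(k+1)}\le\sqrt{n/2}$. Summing over the groups, the late rounds contribute to (11) at most

$$k\sqrt{n/2}=h\sqrt{m/(2k)}. \tag{12}$$

**Middle rounds.** There are at most $n/k+o(m)$ of these. Under (ii), group $g$ has $(\tau_g-\tau_{g-1})/k+o(m)$ middle rounds, and the sum telescopes.

In the reverse order, suppose the first middle round lies in group $g$. Groups above $g$ have already been completed. Each group $g'<g$ arrives after time $\tau_{g-1}\ge\tau_{g'}$, and so is entirely late. All middle rounds therefore lie in group $g$.

**Early rounds.** At most $2^h\lceil m^{2/3}\rceil=o(m)$ rounds are missed by a live expert. In every other round, $A_t$ contains all the labels used by live experts. Let $s_t$ be the number of these labels. In such a round, if it is early, the conditional variance of every $\eta_t(f_t^x)$ is at most $1/|A_t|\le1/s_t$.

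Split time into at most $2^h+1$ intervals on which $\mathcal E_t$ is constant. Within one interval, whether a round is early depends only on its level. At an early level there are $N>k$ live prefixes, and a uniformly random type gives them independent uniform labels. If $\widehat p$ is the empirical distribution of those labels and $s$ is the size of its support, then the Cauchy–Schwarz inequality gives

$$\mathbb E\frac1s\le\mathbb E\sum_i\widehat p_i^{\,2}\le\frac1k+\frac1N\le\frac2k .$$

Property (i) holds for all intervals simultaneously. Hence, on every sample path, the sum of $1/s_t$ over the early rounds is at most $2n/k+o(m)$.

**Conclusion.** Let $X'_x$ be the part of $X_x$ that comes from early and middle rounds. Its increments are bounded by one in absolute value. On every path its total conditional variance is at most $3n/k+o(m)$, and hence at most $v=4n/k$ for large $m$.

The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{\beta X'_x}\le e^{\beta^2v}$ for $0<\beta\le1$. Take $\beta=\sqrt{h/v}$, which is at most one for large $m$. Then

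$$\mathbb E\max_x[X'_x]_+\le\frac{\log(2^h+1)}\beta+\beta v\le2\sqrt{hv}=4h\sqrt{m/k}.$$

Adding (12) and the error term in (11),

$$V_{\sigma'}(F)\le\big(4+2^{-1/2}\big)h\sqrt{m/k}+o(\sqrt m),$$

which proves (10) for large $m$. □
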